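# A first order barrier for unconditionally energy stable Convex Splitting Runge–Kutta methods on thin interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Splitting Runge–Kutta (CSRK) methods are meant to combine high order accuracy with large time steps. We prove that, for the Cahn–Hilliard equation with small interface width $\epsilon$, the high order is lost as soon as the steps become large. Take any consistent $s$-stage diagonally implicit–explicit method that decreases the energy for all convex splittings and all steps. Apply it, with a uniformly convex explicit part, to well-prepared data for a smooth nonstationary Mullins–Sekerka flow. For every step $h\ge C\epsilon^3$, the $L^1$ error is at least $c\min\{1,h/(s\epsilon^2)\}$, with $c$ independent of the tableau. We assume a mild bound on the internal stages, which is automatic for truncated potentials and for the CSRK-R methods of Shin, Lee and Lee. We also give an $\epsilon^{-2}$ lower bound on the work of general energy stable algorithms that use $o(1/\epsilon)$ explicit gradients per step. Finally, for $h\gtrsim\epsilon^2$ and as long as the limiting flow is smooth, the sharp interface limit of a CSRK-R method depends on the tableau only through $s$. This shows that the barrier is attained.

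*Keywords:* Gradient flow; Convex splitting; Energy stability; Order barrier; Cahn–Hilliard equation

## 1. Introduction

Many phase field models are gradient flows

$$\partial_t\phi=-\operatorname{grad}F(\phi) \tag{1}$$

of a nonconvex energy. The convex splitting method of Elliott and Stuart [1] and Eyre [2] writes $F=F_c-F_e$ with both parts convex, and treats $F_c$ implicitly and $F_e$ explicitly. It decreases $F$ for every time step, but has order one. Shin, Lee and Lee [3] kept this stability at orders two and three with their CSRK-R methods, and asked which of these methods are the most accurate. Further high order energy stable schemes were given in [4,5].

The standard application is the Cahn–Hilliard equation

$$\partial_t\phi=\Delta\big(-\epsilon\Delta\phi+\epsilon^{-1}\Psi'(\phi)\big). \tag{2}$$

Time is scaled so that interfaces move with speed of order one. Our step $h$ is thus $\epsilon\Delta t$ in the notation of [3]. As $\epsilon\to0$, the interfaces follow the Mullins–Sekerka flow [6–8]. For $h\lesssim\epsilon^3$, the backward Euler method is already uniquely solvable and energy stable [9]. The range in which unconditional stability offers something new is therefore $h\gg\epsilon^3$.

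Large steps are known to harm low order schemes. Xu, Li, Wu and Bousquet [9] interpreted first order convex splitting as a fully implicit scheme with delayed dynamics. Cheng, Li, Promislow and Wetton [10] compared first and second order schemes by formal asymptotics of their local errors. For the Allen–Cahn equation, Dondl, Onwunta, Striet and Wojtowytsch [11] bounded the effective step by $\epsilon$ for the quartic potential, and found the scale $\epsilon^2$ for special potentials and in experiments; see also [12]. These works leave open the natural remedy of raising the order. We know of no lower bound on the global error that covers methods of all orders.

Our aim is to show that this remedy fails. Under the assumptions stated in the abstract, every energy stable CSRK method with $s$ stages satisfies

$$\text{error}\ \ge\ c\,\min\Big\{1,\frac{h}{s\epsilon^2}\Big\}\qquad\text{for all }h\ge C\epsilon^3. \tag{3}$$

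Neither the classical order nor the resemble condition of [3] enters this bound. The reason is an energy balance. To follow the interface, a method must spend the physical dissipation, and the leading part of its dissipation is exactly that. Stability forces it to spend an additional amount of size $h/(s\epsilon^2)$, and the true flow has no such energy to spare.

In Section 2, we derive the dissipation inequalities common to all energy stable tableaux. In Section 3, we prove (3). In Section 4, we bound the work of general algorithms. In Section 5, we identify the sharp interface limit of CSRK-R methods and show that (3) is attained. Section 6 concludes, and Appendix A contains a potential estimate. Space is continuous throughout.

## 2. Energy stable Convex Splitting Runge–Kutta methods

One step from $\phi_0=\phi^{n-1}$ to $\phi^n=\phi_s$ is

$$\phi_i=\phi_0-h\sum_{j=0}^s\big(a_{ij}f_j-\hat a_{ij}\hat f_j\big),\qquad f_j=\operatorname{grad}F_c(\phi_j),\quad \hat f_j=\operatorname{grad}F_e(\phi_j), \tag{4}$$

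for $i=1,\dots,s$. A method that is not stiffly accurate takes this form when its output is counted as a stage.

**Condition 1** *(Consistent implicit–explicit form).* We have $a_{ij}=0$ for $j>i$, $\hat a_{ij}=0$ for $j\ge i$, $a_{ii}\ge0$, and $\sum_ja_{sj}=\sum_j\hat a_{sj}=1$.

**Condition 2** *(Unconditional energy stability).* For all smooth convex $F_c,F_e$ on any Euclidean space, all $\phi_0$ and all $h>0$, we have $F(\phi_s)\le F(\phi_0)$.

By a *CSRK-R method* we mean

$$\phi_i-\phi_{i-1}=-h\sum_{j=1}^i\tilde r_{ij}\,(f_j-\hat f_{j-1}), \tag{5}$$

where $\widetilde{\mathbf R}=(\tilde r_{ij})$ is lower triangular, has positive definite symmetric part, and has entries summing to one. These methods satisfy both conditions [3, Theorem 2].

Let $D_c(u,v)=F_c(u)-F_c(v)-\langle\operatorname{grad}F_c(v),u-v\rangle\ge0$, and define $D_e$ in the same way. The first lemma uses the interpolation and duality argument of performance estimation [13,14].

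**Lemma 1** *(Dissipation identity).* *Assume Conditions 1 and 2. After duplicate stages are removed, there are weights $p_{ij},q_{ij}\ge0$, $i\ne j$, such that*

$$\sum p_{ij}(y_i-y_j)=y_0-y_s,\qquad \sum q_{ij}(y_i-y_j)=y_s-y_0 \tag{6}$$

*for all numbers $y_0,\dots,y_s$, and such that the quadratic form $Q$ in $\mathbf z=(f_j,\hat f_j)_{j=0}^s$ defined by (4) and*

$$hQ(\mathbf z)=\sum p_{ij}\langle f_j,\phi_i-\phi_j\rangle+\sum q_{ij}\langle\hat f_j,\phi_i-\phi_j\rangle \tag{7}$$

*is positive semidefinite. Consequently,*

$$F(\phi_0)-F(\phi_s)=hQ(\mathbf z)+\sum p_{ij}D_c(\phi_i,\phi_j)+\sum q_{ij}D_e(\phi_i,\phi_j). \tag{8}$$

**Proof.** Take $h=1$ and $\phi_0=0$. Given vectors $f_j,\hat f_j$ and numbers $y_j,\hat y_j$, define $\phi_i$ by (4) and put

$$D_{ij}=y_i-y_j-\langle f_j,\phi_i-\phi_j\rangle,\qquad \hat D_{ij}=\hat y_i-\hat y_j-\langle\hat f_j,\phi_i-\phi_j\rangle .$$

Call the data *strict* if all these numbers with $i\neq j$ are positive. Strict data are the values and gradients of smooth convex functions. Indeed, $\max_j\{y_j+\langle f_j,\cdot-\phi_j\rangle\}$ is affine near each $\phi_j$, and we mollify it with a narrow radial kernel. Subtracting a small multiple of $|\cdot|^2$ first and adding it back, we can make the functions strictly convex.

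We construct strict data by induction. Suppose that they exist for the stages before $j$. For $i<j$, consider $\ell_i=(\phi_j+a_{jj}f_j)-(\phi_i+a_{jj}f_i)$. By (4), this is a linear form in the gradients of the stages before $j$.

If some $\ell_i$ vanishes identically, monotonicity of $\operatorname{grad}F_c$ gives $\phi_j=\phi_i$ for every convex problem. We then delete stage $j$ and add its columns to those of stage $i$. If $j=s$, stage $i$ becomes the last stage, and its row sums equal one. Otherwise, perturb the data so that all $\ell_i$ are nonzero, realize them by strictly convex functions, and solve stage $j$. Then $\phi_j$ differs from all earlier stages, so the extended data are strict.

Now $D_{ij}$, $\hat D_{ij}$ and $J=y_0-y_s-\hat y_0+\hat y_s$ are linear in $y$, $\hat y$ and the Gram matrix of $\mathbf z$. These variables range over a convex cone. By Condition 2, no strict data have $J<0$. Separation gives nonnegative multipliers, not all zero, with

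$$\omega J-\sum p_{ij}D_{ij}-\sum q_{ij}\hat D_{ij}\ge0$$

on the cone. Since strict data exist, $\omega>0$, and we take $\omega=1$. The variables $y,\hat y$ are free, so their coefficients vanish. This is (6), and what remains is $Q\ge0$. Identity (8) follows from (6) and (7). □

For (5), one can take $p_{i-1,i}=q_{i,i-1}=1$ and all other weights zero.

The next lemma shows that $Q$ accounts for the physical dissipation with exactly the right constant, and that the last sum in (8) cannot vanish when the solution moves.

**Lemma 2.** *There is a constant $C_*$, depending on the tableau, such that for every vector $w$,*

$$hQ(\mathbf z)\ge-2\langle w,\phi_s-\phi_0\rangle-h\|w\|^2-C_*h\Big(\sum_{p_{ij}>0}|\langle f_i-f_j,w\rangle|+\sum_{q_{ij}>0}|\langle\hat f_i-\hat f_j,w\rangle|\Big). \tag{9}$$

*Moreover, in any norm,*

$$\sum q_{ij}\,|\phi_i-\phi_j|^2\ge s^{-1}|\phi_s-\phi_0|^2. \tag{10}$$

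**Proof.** Take $h=1$, $\phi_0=0$ and scalar variables. Let $Z$ be the subspace on which $f_i=f_j$ whenever $p_{ij}>0$, and $\hat f_i=\hat f_j$ whenever $q_{ij}>0$. Applying (6) to $y_j=f_j\phi_j$ and to $y_j=\hat f_j\phi_j$ gives

$$Q(\mathbf z)=-(f_s-\hat f_s)\,\phi_s\qquad\text{on }Z.$$

Let $\mathbf z_1\in Z$ be given by $f_j=1$, $\hat f_j=0$. At $\mathbf z_1$, both $f_s-\hat f_s$ and $-\phi_s$ equal one, by consistency. Two linear forms with a nonnegative product are linearly dependent, so these two coincide on $Z$. Hence $Q=\phi_s^2$ on $Z$, and the associated symmetric bilinear form satisfies $Q(\mathbf z,\mathbf z_1)=-\phi_s$ on $Z$.

It follows that, on the whole space, $Q(\mathbf z,\mathbf z_1)+\phi_s$ is a linear combination of the differences that define $Z$. This identity between coefficients also holds for vector variables. Expanding $Q(\mathbf z-w\mathbf z_1)\ge0$ proves (9).

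By (6), $q$ is a unit flow between the vertices $0$ and $s$. It therefore dominates a convex combination of simple paths joining them. Each path has at most $s$ edges, and the Cauchy–Schwarz inequality gives (10). □

## 3. Order barrier for the Cahn–Hilliard equation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and impose Neumann conditions. From now on, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Equation (2) is the $H^{-1}$ gradient flow of $E=E_c-E_e$, where

$$E_c(\phi)=\int_\Omega\frac\epsilon2|\nabla\phi|^2+\frac1\epsilon\Psi_c(\phi),\qquad E_e(\phi)=\frac1\epsilon\int_\Omega\Psi_e(\phi).$$

**Condition 3** *(Splitting).* We have $\Psi=\Psi_c-\Psi_e$ with $\Psi_c,\Psi_e\in C^2$ and $\Psi_e''$ Lipschitz. Moreover, $\Psi(\pm1)=0$ and

$$\Psi(u)\ge c(|u|-1)^2,\qquad 0\le\Psi_c''\le C(1+\Psi),\qquad 0<\lambda\le\Psi_e''\le\Lambda .$$

This includes the splitting of [3], where $\Psi=(u^2-1)^2/4$ and $\Psi_e=u^2/2$. It also includes linear splittings of truncated potentials with $\Psi_c''>\sup\Psi''$.

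We now write $f_j=-\epsilon\Delta\phi_j+\epsilon^{-1}\Psi_c'(\phi_j)$ and $\hat f_j=\epsilon^{-1}\Psi_e'(\phi_j)$. The method becomes

$$\phi_i=\phi_0+h\Delta\sum_j\big(a_{ij}f_j-\hat a_{ij}\hat f_j\big).$$

A numerical solution is a weak solution of these equations with finite stage energies, $\phi_j,f_j\in H^1$ and $\Psi_c'(\phi_j)\in L^2$. If all $a_{ii}$ with $i\ge1$ are positive, each stage is a strictly convex minimization, and such a solution exists for every $h$ when $\phi^0$ has this regularity. Section 2 applies with the $H^{-1}$ gradients $-\Delta f_j$ and $-\Delta\hat f_j$.

**Condition 4** *(Stage bound).* Either $\Psi_c''$ is bounded, or all stages satisfy $\int_\Omega\Psi(\phi_j)\le K\epsilon$.

For CSRK-R methods with $E(\phi^0)\le K$, this is automatic. The leading blocks of $\widetilde{\mathbf R}$ also have positive definite symmetric parts, so no stage has more energy than $\phi^0$.

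Let $g=\sqrt{2\Psi}$ on $[-1,1]$ and $g=0$ elsewhere. This function is Lipschitz. Put $\psi(u)=\int_{-1}^ug$ and $\sigma=\psi(1)$. Constants $c,C$ are independent of $\epsilon$, $h$ and the tableau, while $C_*$ may depend on the tableau.

**Lemma 3.** *Assume Condition 3. If $E(u)\le C$, then*

$$\|\psi(v)-\psi(u)\|_{L^1}\le C\sqrt\epsilon\,\|v-u\|+C\|v-u\|^2. \tag{11}$$

*If Condition 4 also holds, then for any two stages and any $\varphi\in C_c^\infty(\Omega)$,*

$$\begin{aligned}|(f_i-f_j,\varphi)|&\le C\sqrt{D_c(\phi_i,\phi_j)/\epsilon}\,\big(\|\varphi\|+\sqrt\epsilon\|\varphi\|_\infty+\epsilon\|\nabla\varphi\|\big),\\ |(\hat f_i-\hat f_j,\varphi)|&\le C\sqrt{D_e(\phi_i,\phi_j)/\epsilon}\,\|\varphi\|.\end{aligned} \tag{12}$$

**Proof.** We have $|\psi(v)-\psi(u)|\le g(u)|v-u|+C|v-u|^2$ and $\|g(u)\|^2\le C\epsilon$. This gives (11).

For real $a,b$, let $d_c(a,b)=\int_b^a(\Psi_c'(u)-\Psi_c'(b))\,du$, and let $m$ be the maximum of $\Psi_c''$ between $a$ and $b$. Then $|\Psi_c'(a)-\Psi_c'(b)|^2\le2m\,d_c(a,b)$. Since $\Psi''\ge-\Lambda$, the maximum of $\Psi$ between $a$ and $b$ is at most $\Psi(a)+\Psi(b)+\Lambda(a-b)^2/8$. Condition 3 then gives $m\le C(1+\Psi(a)+\Psi(b))$.

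With $a=\phi_i(x)$ and $b=\phi_j(x)$, either alternative of Condition 4 yields $\int m\varphi^2\le C\|\varphi\|^2+C\epsilon\|\varphi\|_\infty^2$. The first bound in (12) follows from the Cauchy–Schwarz inequality and

$$D_c(\phi_i,\phi_j)=\frac\epsilon2\|\nabla(\phi_i-\phi_j)\|^2+\frac1\epsilon\int d_c(\phi_i,\phi_j).$$

The second follows from $\lambda\le\Psi_e''\le\Lambda$. □

Let $\Gamma(t)\subset\Omega$ be a smooth family of closed hypersurfaces that separate the phases $\bar\chi=\pm1$. Let $\nu$ be the unit normal pointing into $\{\bar\chi=1\}$, let $V$ be the velocity in that direction, and let $H=-\operatorname{div}\nu$. The Mullins–Sekerka flow is

$$\partial_t\bar\chi=\Delta\bar w\ \text{ in }\Omega,\qquad 2\bar w=\sigma H\ \text{ on }\Gamma(t), \tag{13}$$

with a Neumann condition for $\bar w$. For a smooth solution, $\bar w$ is Lipschitz in $(x,t)$ on $\overline\Omega\times[0,T]$, and $\Delta\bar w$ is the measure $-2V\mathcal H^{d-1}|_\Gamma$. Since $\frac d{dt}|\Gamma|=-\int_\Gamma HV$,

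$$\sigma|\Gamma(T)|+\int_0^T\|\nabla\bar w\|^2dt=\sigma|\Gamma(0)|. \tag{14}$$

**Theorem 4** *(Order barrier).* *Assume Conditions 1–4. Let $\bar\chi$ be a smooth solution of (13) on $[0,T]$ with $\bar\chi(T)\ne\bar\chi(0)$, and let $E(\phi^0)\le\sigma|\Gamma(0)|+K\epsilon$. There are $c_0>0$, independent of the tableau, and $C_*,\epsilon_*>0$ such that, for $\epsilon\le\epsilon_*$ and $h=T/N\ge C_*\epsilon^3$,*

$$\max_{0\le n\le N}\|\phi^n-\bar\chi(nh)\|_{L^1}\ \ge\ c_0\min\Big\{1,\frac h{s\epsilon^2}\Big\}. \tag{15}$$

*If the exact solution of (2) satisfies $\|\phi(t)-\bar\chi(t)\|_{L^1}\le K\epsilon$ on $[0,T]$, the same bound holds for $\max_n\|\phi^n-\phi(nh)\|_{L^1}$.*

The last hypothesis is the optimal convergence rate of (2) to (13). It holds for the solutions constructed in [7], and is proved for general well-prepared data in [8]. Our proof is a quantitative, discrete version of the energy–dissipation comparison used for sharp interface limits in [15].

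**Proof.** Denote the left side of (15) by $\mathrm{err}$, and put $\beta=h/(s\epsilon^2)$ and $t_n=nh$. We may assume that $\mathrm{err}$ is below a small constant independent of the tableau. Let $X_n$ be the sum of the $D_c$ and $D_e$ terms in (8) at step $n$, and let $X=\sum_nX_n$. Then

$$E(\phi^N)+\sum_{n=1}^NhQ_n+X=E(\phi^0). \tag{16}$$

In particular, $X\le C$. By (8), also $E(\phi^n)\le C$ for all $n$.

*Step 1: motion requires excess dissipation.* Since $D_e(u,v)\ge\lambda\|u-v\|^2/(2\epsilon)$, inequality (10) gives $\sum_n\|\phi^n-\phi^{n-1}\|^2\le Cs\epsilon X$. Summing (11), we obtain

$$\|\psi(\phi^N)-\psi(\phi^0)\|_{L^1}\le C\epsilon\sqrt{sNX}+Cs\epsilon X .$$

The left side is at least $c$, because $\mathrm{err}$ is small and $\bar\chi(T)\neq\bar\chi(0)$. The last term is negligible for $\epsilon\le\epsilon_*$. Hence

$$X\ge\frac{c}{sN\epsilon^2}=\frac{c\beta}T. \tag{17}$$

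Thus $\beta\le C$. The length $\rho=\sqrt{h/\epsilon}$ therefore satisfies $\epsilon\le\rho\le C\sqrt{s\epsilon}$ and $h\le\rho$.

*Step 2: a test potential.* Mollify $\bar w(t_n)$ with a radial kernel of radius $\rho$. Since $\bar w$ is harmonic off $\Gamma$, this changes nothing at distance greater than $\rho$ from $\Gamma$ and $\partial\Omega$. Let $w^n$ be the mollified function away from $\partial\Omega$, and $\bar w(t_n)$ near $\partial\Omega$. Then

$$\|w^n\|_\infty\le C,\qquad\|w^n-w^{n-1}\|_\infty\le Ch,\qquad\|w^n-\bar w(t)\|_\infty\le C\rho\quad(t_{n-1}\le t\le t_n).$$

The function $\varphi^n=\Delta w^n$ is the mollification of a surface measure with bounded density. It belongs to $C_c^\infty(\Omega)$, and

$$\|\varphi^n\|_{L^1}\le C,\quad\|\varphi^n\|\le C\rho^{-1/2},\quad\|\varphi^n\|_\infty\le C\rho^{-1},\quad\|\nabla\varphi^n\|\le C\rho^{-3/2}.$$

Both $\Delta w^n$ and $\Delta\bar w(t)$ have bounded total mass. Integration by parts therefore gives

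$$\|\nabla(w^n-\bar w(t))\|^2\le C\rho\qquad(t_{n-1}\le t\le t_n). \tag{18}$$

*Step 3: the physical dissipation.* Apply (9) in $H^{-1}$ to the vector $-\Delta w^n$, and estimate the differences by (12). Since $\rho\ge\epsilon$,

$$hQ_n\ge-2(w^n,\phi^n-\phi^{n-1})-h\|\nabla w^n\|^2-C_*h\sqrt{X_n/(\epsilon\rho)} .$$

The last terms sum to at most $C_*\sqrt{hX/(\epsilon\rho)}=C_*\sqrt{\rho X}$.

By summation by parts and the bounds on $w^n$, replacing $\phi^n$ by $\bar\chi(t_n)$ changes the sum of the first terms by at most $C\,\mathrm{err}$. After this replacement, (13) shows that the first two terms equal

$$\int_{t_{n-1}}^{t_n}\Big(2(\nabla w^n,\nabla\bar w)-\|\nabla w^n\|^2\Big)dt=\int_{t_{n-1}}^{t_n}\Big(\|\nabla\bar w\|^2-\|\nabla(\bar w-w^n)\|^2\Big)dt .$$

With (18), we conclude that

$$\sum_nhQ_n\ge\int_0^T\|\nabla\bar w\|^2dt-C\,\mathrm{err}-C\rho-C_*\sqrt{\rho X}. \tag{19}$$

*Step 4: the energy balance.* Choose $\xi\in C_c^\infty(\Omega;\mathbb R^d)$ with $|\xi|\le1$ and $\xi=\nu$ on $\Gamma(T)$. Then

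$$E(\phi^N)\ge\int\xi\cdot\nabla\psi(\phi^N)=-\int\psi(\phi^N)\operatorname{div}\xi\ge\sigma|\Gamma(T)|-C\,\mathrm{err}.$$

Insert this and (19) into (16). By (14), the terms of order one cancel, and we are left with

$$X\le C\,\mathrm{err}+C\rho+C_*\sqrt{\rho X},\qquad\text{hence}\qquad X\le C\,\mathrm{err}+C_*\rho .$$

Finally, $\rho/\beta=s\sqrt{\epsilon^3/h}$. If $h/\epsilon^3$ is large enough, (17) absorbs the term $C_*\rho$, and $\mathrm{err}\ge c\beta$. This proves (15). Since $\beta\ge C_*\epsilon/s$, the last assertion follows from the triangle inequality after enlarging $C_*$ and reducing $c_0$ and $\epsilon_*$. □

**Remark 1.** In terms of the total number $M=sN$ of stages, the lower bound is $c\min\{1,1/(M\epsilon^2)\}$. In the scaling of [3], it is $c\min\{1,\Delta t/(s\epsilon)\}$ for $\Delta t\ge C_*\epsilon^2$. There is no conflict with classical convergence tests, which let $h\to0$ at fixed $\epsilon$.

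**Remark 2.** Condition 2 concerns the original energy and all convex splittings. We make no claim about schemes that only dissipate a modified energy, or whose stability requires a particular splitting.

## 4. Cost of energy stability for general algorithms

The scale $\epsilon^2$ is not tied to the Runge–Kutta form. We now allow each step to be a different procedure, so that step sizes and orders may vary. The metric of the gradient flow plays no role.

**Condition 5** *(Stable gradient step).* Step $n$ is a deterministic procedure that maps $\phi^{n-1}$ to $\phi^n$. It may use $E_c$ freely, but learns about the explicit part only through its $L^2$ gradient at $m_n$ adaptively chosen points. It does not increase $E_c-\tilde E_e$ when run with any convex explicit part $\tilde E_e$ whose gradient is $2\Lambda/\epsilon$-Lipschitz on $L^2$.

**Theorem 5** *(Work lower bound).* *Assume Conditions 3 and 5, and let $E(\phi^0)\le K$. Put $M=\sum_{n=1}^N(m_n+1)$ and $m=\max_n(m_n+1)$. Then*

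$$\|\psi(\phi^N)-\psi(\phi^0)\|_{L^1}\le C\epsilon\big(\sqrt M+m\big).$$

*In particular, if $m=o(1/\epsilon)$, changing the phase on a set of fixed volume requires $M\ge c\epsilon^{-2}$.*

**Proof.** We use a resisting oracle in the sense of [16]. Let $L=\|\phi^n-\phi^{n-1}\|>0$ and

$$P(u)=L^{-1}(u-\phi^{n-1},\phi^n-\phi^{n-1}).$$

The values of $P$ at the evaluation points cut $[0,L]$ into at most $m_n+1$ intervals, of lengths $L_k$. Let $\eta'$ be the nonnegative tent function with slopes $\pm\lambda/\epsilon$ on each interval, and let $\eta'=0$ outside $[0,L]$. Then

$$\eta(L)-\eta(0)=\frac\lambda{4\epsilon}\sum_kL_k^2\ge\frac{\lambda L^2}{4\epsilon(m_n+1)} .$$

The functional $\tilde E_e=E_e-\eta\circ P$ is admissible in Condition 5. It has the same gradient as $E_e$ at every evaluation point, so the procedure again returns $\phi^n$. Stability for $\tilde E_e$ gives

$$E(\phi^{n-1})-E(\phi^n)\ge\frac{\lambda\|\phi^n-\phi^{n-1}\|^2}{4\epsilon(m_n+1)} .$$

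The left sides sum to at most $K$. Summing (11) and using the Cauchy–Schwarz inequality proves the theorem. □

**Remark 3.** For Eyre's scheme applied to the Allen–Cahn equation, $m_n=1$, and the bound is $C\epsilon\sqrt N$ for every step size. This proves, for the quartic potential, the $\epsilon^2$-slow motion observed in [11].

## 5. Sharp interface limit of CSRK-R methods

Number the stages of all steps consecutively as $u_0,u_1,\dots$, so that $\phi^n=u_{ns}$. Assign to $u_k$ the time $\theta_k=k\epsilon^2$. The physical time is $t=\beta\theta$, with $\beta=h/(s\epsilon^2)$. Let $\kappa=\int_{-1}^1\Psi_e''g$. For $\alpha\ge0$, consider

$$\alpha\,\partial_\theta\bar\chi=\Delta\bar w,\qquad2\bar w=\sigma H-\kappa V\ \text{ on }\Gamma(\theta),\qquad\int_\Gamma V=0, \tag{20}$$

again with a Neumann condition. For $\alpha=1/\beta$, this is the Mullins–Sekerka flow with kinetic undercooling (cf. [17]), whose coefficient in physical time is $\kappa\beta$. For $\alpha=0$, it is volume preserving mean curvature flow.

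**Theorem 6** *(Independence of the tableau).* *Assume Condition 3 and fix a CSRK-R method. Let $\epsilon\to0$ with $s\epsilon^2/h\to\alpha\in[0,\infty)$. Suppose that (20) has a smooth solution on $[0,\Theta]$, that $\phi^0\to\bar\chi(0)$ in $L^1$, and that $E(\phi^0)\to\sigma|\Gamma(0)|$. Then*

$$\max_{\theta_k\le\Theta}\|u_k-\bar\chi(\theta_k)\|_{L^1}\to0 .$$

Thus the six-stage third order method of [3] with step $h$ has the same limit as Eyre's scheme with step $h/6$. We use the relative energy of Fischer, Laux and Simon [18]; see [19] for related arguments for (13).

**Proof.** Constants may now depend on the tableau. Let $\delta_k=u_k-u_{k-1}$, and let

$$\mu_k=-\epsilon\Delta u_k+\epsilon^{-1}\big(\Psi_c'(u_k)-\Psi_e'(u_{k-1})\big).$$

*Step 1: compactness.* Identity (8), applied also to the leading blocks of $\widetilde{\mathbf R}$, gives

$$\sup_kE(u_k)+\sum_k\Big(D_c(u_{k-1},u_k)+D_e(u_k,u_{k-1})+\epsilon^{-1}\|\delta_k\|^2+h\|\nabla\mu_k\|^2\Big)\le C. \tag{21}$$

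Hence $\psi(u_k)$ is bounded in $BV$, and $\int(|u_k|-1)^2\le C\epsilon$. By (11), $\|\psi(u_l)-\psi(u_k)\|_{L^1}\le C|\theta_l-\theta_k|^{1/2}+C\epsilon$. Along a subsequence, $u_k$ therefore converges in $L^2$, uniformly in time, to some $\chi\in C([0,\Theta];L^2)$ with values $\pm1$. By continuity, it suffices to prove $\chi=\bar\chi$ on any interval $[0,\Theta')$ on which $\|\chi-\bar\chi\|_{L^1}$ stays below a small fixed constant. Let $t$ lie in this interval. Sums below run over $\theta_k\le t$.

For each $i\le s$, interpolate the mean-free part of the $i$-th stage potential by a constant on each step. By (21), the squared $L^2(H^1)$ norms are at most $Cs\epsilon^2/h$. By (12) and (21), for $\varphi\in C_c^\infty(\Omega)$,

$$\epsilon^2\sum_{k\ge2}|(\mu_k-\mu_{k-1},\varphi)|\le C_\varphi\sqrt\epsilon .$$

So, along a further subsequence, *all $s$ interpolants have the same weak limit $w$*. The function $w_\epsilon$ that equals the mean-free part of $\mu_k$ on $(\theta_{k-1},\theta_k)$ has this limit too. Since $\sum\tilde r_{ij}=1$, the scheme and weak lower semicontinuity give

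$$\alpha\partial_\theta\chi=\Delta w,\qquad\limsup\sum_k(\mu_k,\delta_k)\le-\frac1\alpha\int_0^t\|\nabla w\|^2. \tag{22}$$

If $\alpha=0$, then $w=0$ and the last bound is read as $\le0$.

*Step 2: transport.* Let $r$ be the signed distance to $\Gamma(\theta)$, positive where $\bar\chi=1$. Take $r_0$ so small that $\{|r|\le3r_0\}$ is a tubular neighborhood inside $\Omega$. Let $\zeta=Z(r)$, where $Z$ is smooth and odd, $Z'(0)=1$, $0\le Z'\le1-c\min(r^2,1)$, and $Z'=0$ for $|r|\ge r_0$. Put $\xi=\nabla\zeta$. Let $B=-\partial_\theta r\,\nabla r$ for $|r|\le r_0$, multiplied by a smooth cutoff supported in $|r|<2r_0$. Then $\partial_\theta\zeta+B\cdot\nabla\zeta=0$.

With $z=\sqrt\epsilon\,\nabla u-g(u)\xi/\sqrt\epsilon$, define

$$\mathcal R(u)=E(u)+\int\psi(u)\operatorname{div}\xi=\int\frac12|z|^2+\frac1\epsilon\Big(\Psi(u)-\frac12g(u)^2|\xi|^2\Big),\qquad\mathcal V=\int(\bar\chi-\chi)\zeta .$$

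Both integrands are nonnegative, and

$$\|z\|^2+\frac1\epsilon\int g(u)^2\min(r^2,1)\le C\mathcal R(u),\qquad\|\chi-\bar\chi\|_{L^1}^2\le C\mathcal V. \tag{23}$$

The second bound follows by splitting $\Omega$ at $|r|=\sqrt{\mathcal V}$.

Define $\gamma(\theta)$ by $\int\chi\operatorname{div}\tilde B=0$, where $\tilde B=B+\gamma\xi$. Since $\int\bar\chi\operatorname{div}B=0$ and $\int\bar\chi\operatorname{div}\xi=-2|\Gamma|$, we have $|\gamma|\le C\|\chi-\bar\chi\|_{L^1}\le1/2$.

On $[\theta_{k-1},\theta_k)$, let $U$ solve

$$\partial_\theta U+B_k\cdot\nabla U=0,\qquad U(\theta_{k-1})=u_{k-1},\qquad B_k=B+\gamma_k\xi,\quad|\gamma_k|\le1 .$$

Put $\tilde u_k=U(\theta_k-)$. Then $E(U)\le C$ and $\|U-u_{k-1}\|\le C\epsilon^{3/2}$. Consequently,

$$\epsilon^{-2}\int(\tilde u_k-u_{k-1})=(\gamma_k-\gamma(\theta_k))\int\chi\operatorname{div}\xi+o(1),$$

uniformly in $k$ and $\gamma_k$. By the intermediate value theorem, we can choose $\gamma_k=\gamma(\theta_k)+o(1)$ so that the left side vanishes. The jumps $v_k=u_k-\tilde u_k$ then have mean zero, and $Y_\epsilon=\epsilon^{-1}\sum_k\|v_k\|^2\le C$.

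Along the trajectories of $B_k$, the function $U$ is constant, and

$$\dot z=-(\nabla B_k)^Tz-\gamma_k\epsilon^{-1/2}g(U)\nabla|\xi|^2,\qquad(|\xi|^2)^{\displaystyle\cdot}=\gamma_k\,\xi\cdot\nabla|\xi|^2 .$$

Since $|\nabla|\xi|^2|\le C\min(|r|,1)$, (23) shows that $\mathcal R_\epsilon=\mathcal R(U)$ satisfies, between jumps,

$$\mathcal R_\epsilon'\le C(\mathcal R_\epsilon+\gamma_k^2). \tag{24}$$

*Step 3: jumps.* For Lipschitz $\varphi$, put

$$L(\varphi)=\Big[\int\chi\varphi\Big]_0^t-\int_0^t\!\!\int\chi\big(\partial_\theta\varphi+\operatorname{div}(\varphi\tilde B)\big).$$

For every Lipschitz $A:\mathbb R\to\mathbb R$, the function $A(U)$ is transported between jumps. Integration by parts gives

$$\sum_k\big(A(u_k)-A(\tilde u_k),\varphi(\theta_k)\big)\longrightarrow\frac{A(1)-A(-1)}2L(\varphi). \tag{25}$$

If $A'$ is also Lipschitz, we may replace the $k$-th term by $\epsilon^{-2}\int_{\theta_{k-1}}^{\theta_k}(A'(U)\varphi,v_k)\,d\theta$. The total error is at most $C\sum_k(\|v_k\|^2+\epsilon^{3/2}\|v_k\|)\le C\epsilon$.

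Convexity of $E_c$ and uniform convexity of $E_e$ give

$$E(u_k)-E(\tilde u_k)\le(\mu_k,v_k)-\frac\lambda{2\epsilon}\|v_k\|^2+\frac1\epsilon\int_{\theta_{k-1}}^{\theta_k}\big(\Psi_e''(U)B_k\cdot\nabla U,v_k\big)d\theta .$$

Substitute $\nabla U=z/\sqrt\epsilon+g(U)\xi/\epsilon$. The terms containing $z$ or $\gamma_k$ are at most

$$\frac\lambda{4\epsilon}\|v_k\|^2+C\int_{\theta_{k-1}}^{\theta_k}(\mathcal R_\epsilon+\gamma_k^2).$$

The remaining term is covered by (25) with $A'=\Psi_e''g$ and $\varphi=B\cdot\xi$. The jumps of $\int\psi(U)\operatorname{div}\xi$ are covered by (25) with $A=\psi$. Using (24) and $\mathcal R_\epsilon(0)\to0$, we obtain

$$\mathcal R_\epsilon(t)+\frac\lambda4Y_\epsilon\le C\int_0^t(\mathcal R_\epsilon+\mathcal V)+\sum_k(\mu_k,v_k)-L(\hat w)+o(1), \tag{26}$$

where $\hat w=-\frac12(\kappa B\cdot\xi+\sigma\operatorname{div}\xi)$. By (20), $\hat w=\bar w$ on $\Gamma$.

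*Step 4: the nonlocal term.* Let $\tilde w$ have the same mean as $\bar w$ and solve

$$(\nabla\tilde w,\nabla\varphi)=-\alpha\int\chi\operatorname{div}(\varphi\tilde B)\qquad(\varphi\in H^1). \tag{27}$$

This is solvable by the choice of $\gamma$. The potential $\bar w$ solves the same problem with $\bar\chi,B$ in place of $\chi,\tilde B$.

If $\alpha>0$, then (22) gives $L(\varphi)=-\alpha^{-1}\int_0^t(\nabla(w-\tilde w),\nabla\varphi)$. Thus $L$ extends to $L^2(H^1)$, and $L(w-\tilde w)\le0$. Since $v_k$ and $\delta_k$ have mean zero,

$$(\mu_k,v_k)=(\mu_k,\delta_k)-\int_{\theta_{k-1}}^{\theta_k}\!\int U\operatorname{div}(w_\epsilon B_k).$$

By (22), it follows that

$$\limsup\sum_k(\mu_k,v_k)\le L(w)\le L(\tilde w). \tag{28}$$

If $\alpha=0$, then $\tilde w=\bar w$ is constant in space, $L(\tilde w)=0$, and the upper limit is at most zero. So (28) holds in this case too.

*Step 5: closing the estimate.* By (25) with $A=\psi$ and Young's inequality, for each $\eta>0$,

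$$|L(\varphi)|\le\eta Y_\epsilon+\frac{C_\eta}\epsilon\int_0^t\!\!\int\varphi^2g(U)^2+o(1). \tag{29}$$

For $\alpha>0$, this extends by density to $\varphi\in C([0,t];W^{1,q})$ with $q>d$. By elliptic regularity, this class contains $\Phi=\tilde w-\bar w$. For $\alpha=0$, we have $\Phi=0$.

For $\varphi=\zeta$ and $\varphi=\bar w-\hat w$, we have $|\varphi|\le C\min(|r|,1)$. By (23), the integral term in (29) is then at most $C_\eta\int_0^t\mathcal R_\epsilon$.

For $\varphi=\Phi$, let $\Phi^*(y)=\max_{|b|\le r_0}|\Phi(y+b\nu)|$ for $y\in\Gamma$. Extend $\Phi^*$ constantly along normals to $|r|\le r_0$, and by $\|\Phi\|_\infty$ elsewhere. Pointwise, $g(U)^2/(2\epsilon)$ is at most the density of $\mathcal R_\epsilon$ plus $\xi\cdot\nabla\psi(U)$. Multiply by $(\Phi^*)^2$ and integrate by parts along normals. This gives

$$\frac1\epsilon\int\Phi^2g(U)^2\le2\|\Phi\|_\infty^2\mathcal R_\epsilon+C\int_\Gamma(\Phi^*)^2\le C\mathcal R_\epsilon+C\mathcal V\log(2+1/\mathcal V),$$

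where the last step is Lemma 7 in Appendix A.

Finally, $\bar\chi$ and $\zeta$ are transported by $B$, and $\int\bar\chi\operatorname{div}(\zeta\xi)=0$. Hence

$$\mathcal V(t)=-L(\zeta)+\int_0^t\!\!\int(\bar\chi-\chi)\big(\zeta\operatorname{div}B+\gamma\operatorname{div}(\zeta\xi)\big)\le|L(\zeta)|+C\int_0^t\mathcal V .$$

Add this to (26), use (28), and apply (29) with small $\eta$ to $\zeta$, $\bar w-\hat w$ and $\Phi$. By Fatou's lemma, the bounded function $y=\limsup\mathcal R_\epsilon+\mathcal V$ satisfies

$$y(t)\le C\int_0^ty\log(2+1/y).$$

Osgood's lemma gives $y=0$, so $\chi=\bar\chi$. Every subsequence has a further subsequence with this limit, which proves the theorem. □

**Remark 4** *(The barrier is attained).* Let $\Omega$ be a disk, and let $\{\bar\chi=1\}$ be a concentric annulus $R_1<|x|<R_2$. In physical time, (20) with $\alpha=1/\beta$ reduces to

$$R_1\dot R_1=R_2\dot R_2=-\frac{\sigma S}{4\log(R_2/R_1)+\kappa\beta S},\qquad S=\frac1{R_1}+\frac1{R_2}.$$

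The case $\beta=0$ is (13), and the solution depends smoothly on $\beta\ge0$. Fix $T$ before the inner circle collapses, take well-prepared data, and let $\epsilon\to0$ with $\beta\le1$ fixed. By Theorems 4 and 6, the limiting error of every CSRK-R method lies between $c\beta$ and $C\beta$, with constants independent of the tableau. Thus both the first power of $h$ and the factor $1/s$ in (15) are sharp.

## 6. Conclusions

We proved a first order barrier for Runge–Kutta methods that are energy stable for all convex splittings. Under Conditions 1–4, it applies to well-prepared, smooth, moving Cahn–Hilliard interfaces for all steps $h\ge C_*\epsilon^3$. Up to a constant, this is the whole range in which backward Euler loses its stability guarantee. For $h\gtrsim\epsilon^2$, the question in [3] about the best CSRK-R tableau has a simple answer while the limiting flow is smooth: at equal numbers of stages, all have the same sharp interface limit as Eyre's scheme.

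We have not proved a matching upper bound in the range $\epsilon^3\ll h\ll\epsilon^2$, and we have not treated spatial discretization. To avoid the barrier, a scheme must give up one of the hypotheses, for example by dissipating a modified energy.

## Appendix A. A potential estimate

**Lemma 7.** *The function $\Phi=\tilde w-\bar w$ satisfies $\|\Phi\|_\infty\le C$ and $\int_\Gamma(\Phi^*)^2\le C\mathcal V\log(2+1/\mathcal V)$.*

**Proof.** Let $\mathcal N(x,y)$ be the Neumann function of $\Omega$. For $y$ in a compact subset, it differs from the fundamental solution by a function that is bounded together with its $y$-gradient. By (27),

$$\Phi(x)=-\alpha\int(\chi-\bar\chi)\operatorname{div}_y(\mathcal NB)\,dy-\alpha\gamma\int\chi\operatorname{div}_y(\mathcal N\xi)\,dy .$$

The kernels are uniformly integrable. Hence $\Phi$ is bounded, and the second term is $O(|\gamma|)=O(\sqrt{\mathcal V})$.

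Write $x=x'+a\nu(x')$ and $y=y'+b\nu(y')$, with $x',y'\in\Gamma$ and $|a|,|b|\le2r_0$. Then $|x-y|$ is comparable to $|x'-y'|+|a-b|$. Taylor's formula gives $|(x-y)\cdot\nabla r(y)|\le|a-b|+C|x-y|^2$. Since $B$ is parallel to $\nabla r$,

$$|\operatorname{div}_y(\mathcal NB)|\le\frac{C|a-b|}{(|x'-y'|+|a-b|)^d}+C|x'-y'|^{3/2-d}.$$

The right side decreases with $|x'-y'|$, and its integral over $y'\in\Gamma$ is bounded uniformly in $a,b$.

Let $S_b=\{y'\in\Gamma:\chi\ne\bar\chi\text{ at }y'+b\nu\}$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\Gamma$. The kernel bound yields

$$\Phi^*\le C\int_{-2r_0}^{2r_0}\mathcal M1_{S_b}\,db+C\sqrt{\mathcal V}.$$

Since $\mathcal M$ is bounded on $L^2(\Gamma)$,

$$\|\Phi^*\|_{L^2(\Gamma)}\le C\int_{-2r_0}^{2r_0}|S_b|^{1/2}db+C\sqrt{\mathcal V}.$$

We have $\int|b||S_b|\,db\le C\mathcal V$ and $|S_b|\le C$. For $\mathcal V>0$, the Cauchy–Schwarz inequality gives

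$$\Big(\int|S_b|^{1/2}db\Big)^2\le\int(|b|+\mathcal V)|S_b|\,db\int\frac{db}{|b|+\mathcal V}\le C\mathcal V\log(2+1/\mathcal V).$$

If $\mathcal V=0$, then $\Phi=0$. □

## References

[1] C.M. Elliott, A.M. Stuart, The global dynamics of discrete semilinear parabolic equations, SIAM J. Numer. Anal. 30 (1993) 1622–1663.

[2] D.J. Eyre, Unconditionally gradient stable time marching the Cahn–Hilliard equation, MRS Proc. 529 (1998) 39.

[3] J. Shin, H.G. Lee, J.-Y. Lee, Unconditionally stable methods for gradient flow using Convex Splitting Runge–Kutta scheme, J. Comput. Phys. 347 (2017) 367–381.

[4] A. Zaitzeff, S. Esedoḡlu, K. Garikipati, High order, semi-implicit, energy stable schemes for gradient flows, J. Comput. Phys. 447 (2021) 110688.

[5] Z. Fu, T. Tang, J. Yang, Energy diminishing implicit-explicit Runge–Kutta methods for gradient flows, arXiv:2203.06034.

[6] R.L. Pego, Front migration in the nonlinear Cahn–Hilliard equation, Proc. R. Soc. Lond. A 422 (1989) 261–278.

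[7] N.D. Alikakos, P.W. Bates, X. Chen, Convergence of the Cahn–Hilliard equation to the Hele-Shaw model, Arch. Ration. Mech. Anal. 128 (1994) 165–205.

[8] H. Dong, Sharp phase convergence and the initial chemical layer in the Cahn–Hilliard limit, arXiv:2612.27816.

[9] J. Xu, Y. Li, S. Wu, A. Bousquet, On the stability and accuracy of partially and fully implicit schemes for phase field modeling, Comput. Methods Appl. Mech. Eng. 345 (2019) 826–853.

[10] X. Cheng, D. Li, K. Promislow, B. Wetton, Asymptotic behaviour of time stepping methods for phase field models, arXiv:1905.02299.

[11] P. Dondl, A. Onwunta, L. Striet, S. Wojtowytsch, Convex-concave splitting for the Allen–Cahn equation leads to ε²-slow movement of interfaces, arXiv:2506.18869.

[12] P. Li, D. Wang, Pointwise monotonicity of the Allen–Cahn flow and dynamical limitations of energy-stable schemes, arXiv:2609.19023.

[13] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451–482.

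[14] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[15] N.Q. Le, A Gamma-convergence approach to the Cahn–Hilliard equation, Calc. Var. Partial Differ. Equ. 32 (2008) 499–522.

[16] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] H.M. Soner, Convergence of the phase-field equations to the Mullins–Sekerka problem with kinetic undercooling, Arch. Ration. Mech. Anal. 131 (1995) 139–197.

[18] J. Fischer, T. Laux, T.M. Simon, Convergence rates of the Allen–Cahn equation to mean curvature flow: a short proof based on relative entropies, SIAM J. Math. Anal. 52 (2020) 6222–6233.

[19] J. Fischer, S. Hensel, T. Laux, T.M. Simon, A weak-strong uniqueness principle for the Mullins–Sekerka equation, arXiv:2404.02682.
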